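\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{pifont}
\newcommand{\thm}[1]{\medskip\noindent\textbf{\textit{Theorem #1.}}\ }
\newcommand{\prf}{\smallskip\noindent\textbf{\textit{Proof.}}\ }
\newcommand{\done}{\hfill\ding{110}\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Optimal Decay Rates of Generic Strain Gradient Timoshenko Micro-cantilevers Using Shaped Piezoelectric Electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the shape of the electrode is taken as the design variable in the piezoelectric vibration control of a strain gradient Timoshenko micro-cantilever, and the attainable rates of energy decay are determined. The beam is generic: its constants satisfy two explicit conditions and its natural frequencies are simple, which excludes at most countably many lengths. For a nondecreasing function $\Lambda\ge1$, it is proved that some electrode gives smooth motions the energy decay $O((\Lambda(t)/t)^4)$ under collocated velocity feedback if and only if $\int_1^\infty dt/(t\Lambda(t))<\infty$. Thus $t^{-4}\log^r t$ is attainable exactly when $r>4$. The electrode can have a continuous width arbitrarily close to the full width. No finite number of electrodes passes this limit, under any control law whose effort is bounded by a multiple of the initial energy. Rough edges are necessary: widths of bounded variation cannot improve on $t^{-2}$, and the best rate for H\"older continuous widths of order $0<s<1/2$ is exactly $t^{-4/(1+2s)}$.
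\end{abstract}

\section{Introduction}
Micro-cantilevers are the moving parts of many sensors and switches. At their scale the stiffness depends on size, and strain gradient elasticity \cite{lam} was developed to describe this effect. In the resulting Timoshenko model \cite{wang}, the deflection and the rotation satisfy two coupled equations of fourth order.

Boundary control of such structures has been studied by several authors. For the strain gradient Euler--Bernoulli beam, stabilization was treated in \cite{vatankhah} and exact controllability in \cite{zhang}. For the classical Timoshenko beam with one boundary damping, polynomial rates that depend on the arithmetic of the wave speeds were found in \cite{akil}. Mehrvarz, Salarieh, Alasty and Vatankhah \cite{source} bonded a piezoelectric layer to a strain gradient Timoshenko cantilever and made its voltage proportional to the angular velocity of the tip. They state asymptotic stability, without a rate. Their model and control law are the starting point here, but their stability theorem is not used.

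A piezoelectric layer can also be given a patterned electrode. Shaped actuators have been used to select modes \cite{lee} and have been optimized numerically \cite{donoso}. For rectangular patches on Euler--Bernoulli beams, controllability and stability depend on the arithmetic of the end points \cite{tucsnak,legall}. None of these works determines the best decay rate over all shapes.

In this paper that question is answered for the beam of \cite{source}, under the generic assumptions (A1) and (A2) below. The question arises because the voltage acts only on the rotation, while this beam has a family of high modes that consist almost entirely of deflection. An electrode reaches these modes through the Fourier transform of its width. Bessel's inequality then forbids the energy decay $t^{-4}\log^4t$. Conversely, it is shown that one electrode with a slightly rough edge attains every rate $(\Lambda(t)/t)^4$, with $\Lambda\ge1$ nondecreasing, that Bessel's inequality allows. Deflection and rotation frequencies may come close to each other, but they are shown to repel, so no hypothesis on Diophantine approximation is needed.

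Several ideas are borrowed. That a bounded function can have Fourier coefficients as large as Bessel's inequality permits is due to de Leeuw, Kahane and Katznelson \cite{dlkk}, and to Nazarov \cite{nazarov} for general systems. Upper bounds are also needed here, since a strongly coupled mode screens its neighbors from the damper. Discrepancy theory is used for this purpose, as in work on flat polynomials \cite{spencer,flat}, in the form of the recently proved Koml\'os conjecture \cite{guo,karingula}. The resolvent estimate adapts the wavepacket argument of \cite{chill}.

The model is set up in the second section, and its modes are analyzed in the third. In the fourth section the limit on the rate is proved and the electrode is designed; the main result is Theorem 6. The fifth section treats the materials of \cite{source}, and the last section concludes.

\section{Dynamics Model}
The beam has length $L$ and is clamped at $x=0$. Its deflection is $v$ and the rotation of its cross-section is $\alpha$. With the positive constants $A,\dots,G$ of \cite{source}, its energy is
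\begin{equation}
\frac12\int_0^L\big[Av_t^2+B\alpha_t^2+C\alpha_{xx}^2+D\alpha_x^2+E(v_{xx}+\alpha_x)^2+F(2\alpha_x-v_{xx})^2+G(v_x-\alpha)^2\big]dx .
\end{equation}

Let the live electrode cover a fraction $\chi(x)$ of the width, the rest of the face being grounded. The layer itself is left in place, so $A,\dots,G$ do not change. An \emph{electrode} will mean any measurable function $\chi$ with values in $[0,1]$. The virtual work of the voltage $u$ is $-Hu\int_0^L\chi\,\delta\alpha_x\,dx$, where $H$ is the coupling constant, and the collocated law is
\begin{equation}
u(t)=k_u\int_0^L\chi\,\alpha_{xt}\,dx,\qquad Hk_u>0 .
\end{equation}
For $\chi=1$ this is the law $u=k_u\alpha_t(L)$ of \cite{source}.

Put $p(x)=\sqrt A\,v(Lx)$, $q(x)=\sqrt B\,\alpha(Lx)$ and $w=(p,q)$, and regard $\chi$ as a function on $[0,1]$. After time and voltage are rescaled, the model becomes
\begin{align}
\langle w_{tt},\tilde w\rangle+\fa(w,\tilde w)&=-u\,\ell_\chi(\tilde w)\quad(\tilde w\in V),\qquad \ell_\chi(w)=\int_0^1\chi q'\,dx,\label{model}\\
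u&=\gamma\,\ell_\chi(w_t),\qquad\gamma>0.\label{law}
\end{align}
Here $\langle\cdot,\cdot\rangle$ is the $L^2$ product, $V=\{w\in H^2(0,1)^2:w(0)=w'(0)=0\}$, and
\begin{equation}
\fa(w,w)=\int_0^1\big[p''^2+cq''^2+2\kappa p''q'+dq'^2+(gp'-hq)^2\big]dx,
\end{equation}
with the parameters
\begin{equation}
\begin{gathered}
\theta=\Big(\frac{B(E+F)}{AC}\Big)^{1/4},\qquad c=\theta^{-4},\qquad \kappa=L\sqrt{\frac AB}\,\frac{E-2F}{E+F},\\
d=L^2\frac{A(D+E+4F)}{B(E+F)},\qquad g=L\sqrt{\frac{G}{E+F}},\qquad h=Lg\sqrt{\frac AB}.
\end{gathered}
\end{equation}

Since $d>\kappa^2$, the form $\fa$ is coercive on $V$. It defines a positive self-adjoint operator $K$ with compact inverse. Let $e_j=(p_j,q_j)$, $j\ge1$, be a real orthonormal basis of modes, with $Ke_j=\omega_j^2e_j$ and $0<\omega_1\le\omega_2\le\cdots$. Put $\mu_j=\sqrt{\omega_j}$. Each mode satisfies, with $\mu=\mu_j$,
\begin{equation}\label{ode}
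\begin{aligned}
p''''+\kappa q'''-g^2p''+ghq'&=\mu^4p,\\
cq''''-\kappa p'''-dq''-ghp'+h^2q&=\mu^4q,
\end{aligned}
\end{equation}
and the boundary conditions
\begin{equation}\label{bc}
\begin{aligned}
x=0:&\quad p=p'=q=q'=0,\\
x=1:&\quad p''+\kappa q'=p'''+\kappa q''-g(gp'-hq)=q''=cq'''-\kappa p''-dq'=0 .
\end{aligned}
\end{equation}

The state is $X=(w,\dot w)\in V\times L^2(0,1)^2$, with $\|X\|^2=\fa(w,w)+\|\dot w\|_2^2=2\cE$. The closed loop is $X_t=\cA X$, where
\begin{equation}
\cA X=\big(\dot w,\,-Kw-\gamma\ell_\chi^*\ell_\chi\dot w\big)
\end{equation}
and $D(\cA)$ consists of those $X\in V\times V$ for which the second component lies in $L^2$. One has $\operatorname{Re}\langle\cA X,X\rangle=-\gamma|\ell_\chi\dot w|^2$ in the energy product. The inverse $\cA^{-1}(f_1,f_2)=(-K^{-1}(f_2+\gamma\ell_\chi^*\ell_\chi f_1),f_1)$ is compact. Hence $\cA$ generates a contraction semigroup, by the Lumer--Phillips theorem.

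The performance of an electrode is measured by
\begin{equation}
\cD_\chi(t)=\|e^{t\cA}\cA^{-1}\|^2 ,
\end{equation}
the best constant in the estimate $2\cE(t)\le\cD_\chi(t)\|\cA X(0)\|^2$ for smooth motions, that is, for $X(0)\in D(\cA)$. The assumptions on the beam are the following.
\begin{itemize}
\item[] (A1) $E\ne2F$, and $\theta$ is not an odd integer. In particular $\kappa\neq0$ and $c\ne1$.
\item[] (A2) The natural frequencies $\omega_j$ are simple.
\end{itemize}

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants that do not depend on indices, frequency or time. Functions on $[0,1]$ are extended by zero when they are translated or when the Fourier transform $\hat f$ is taken.

\section{Modal Analysis}
The following identity, valid for smooth $P$ and $Q$, will be used twice:
\begin{equation}\label{green}
\int_0^1\big(P^{(6)}Q'-P''Q^{(5)}\big)dx=\big[P^{(5)}Q'-P^{(4)}Q''+P'''Q'''-P''Q^{(4)}\big]_0^1 .
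\end{equation}
First it is shown that (A2) is both generic and unavoidable.

\thm{1} Assume (A1).

(a) No mode has $q_j'\equiv0$.

(b) For fixed $A,\dots,G$, assumption (A2) holds for all but countably many $L>0$.

(c) If (A2) fails, the closed loop has an undamped motion for every electrode.

\prf (a) If $q'\equiv0$, then $q\equiv0$. The second equation of \eqref{ode} gives $p''''=-(gh/\kappa)p''$, and the first becomes $-(gh/\kappa+g^2)p''=\mu^4p$. Together with $p(0)=p'(0)=0$ this forces $p\equiv0$.

(b) The form $\fa$ is a polynomial in $L$, and its terms that contain $L$ are of lower order. So the eigenvalues of $K$ can be listed as real analytic functions of $L\in\mathbb R$ \cite[Ch.~VII, Thm.~3.9 and Rem.~4.22]{kato}. It suffices to show that no two of these functions are identical.

Let $\phi_n$ be the normalized modes of the Euler--Bernoulli cantilever, with simple eigenvalues $k_n^4$. At $L=0$ the eigenvalues of $K$ are $k_n^4$ and $ck_m^4$. If two of them coincide, then $n\ne m$, and their derivatives at $L=0$ are $\pm(\kappa/L)\int\phi_n''\phi_m'$. The function $k_n^{-2}\phi_n''(1-x)$ is again a normalized mode with eigenvalue $k_n^4$, so $|\phi_n'''(0)|=k_n^2|\phi_n'(1)|$. Therefore \eqref{green} gives
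\[
(k_n^4-k_m^4)\int_0^1\phi_n''\phi_m'\,dx=k_n^2(k_n^2\pm k_m^2)\,\phi_n'(1)\phi_m'(1).
\]
Finally $\phi_n'(1)\ne0$. Otherwise $\phi_n$ would be a multiple of $\cosh k_n(1-x)+\cos k_n(1-x)$, which does not vanish at $x=0$. So the two derivatives differ.

(c) An eigenspace of dimension at least two contains some $e\ne0$ with $\ell_\chi(e)=0$. If $\omega$ is its frequency, $e\cos\omega t$ solves the closed loop. \done

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$, and define
\begin{equation}
\rho_j=\|\zeta q_j'\|_2,\qquad\varphi_j=\zeta q_j'/\rho_j,\qquad\Sigma_j=\{\pm\mu_j,\pm\theta\mu_j\},\qquad\Delta_j(\xi)=1+\operatorname{dist}(\xi,\Sigma_j).
\end{equation}
Here $\rho_j>0$, because $q_j'$ is analytic and not identically zero. The number $\rho_j$ measures how strongly an electrode can act on mode $j$. Part (c) of the next theorem says that a mode with a close neighbor has a large $\rho_j$.

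\thm{2} Assume (A1).

(a) $\mu_j\asymp j$ and $\liminf_{j\to\infty}(\mu_{j+2}-\mu_j)>0$.

(b) $1\lesssim\rho_j\lesssim j$, $|q_j(1)|\lesssim1$ and $|\hat\varphi_j(\xi)|\lesssim\Delta_j(\xi)^{-4}$.

(c) $|\mu_i-\mu_j|\gtrsim1/\rho_j$ for all but finitely many pairs $i\ne j$.

(d) There are indices $j_1<j_2<\cdots$, with $j_n\lesssim n$, such that for every electrode and every $j=j_n$,
\begin{equation}\label{weak}
|\ell_\chi(e_j)|\lesssim|\hat\chi(\mu_j)|+|\hat\chi(\theta\mu_j)|+1/j .
\end{equation}

\prf Let $\mu$ be large and put $\nu=\theta\mu$. The exponents $z$ of \eqref{ode} solve
\[
(z^4-g^2z^2-\mu^4)(cz^4-dz^2+h^2-\mu^4)+z^2(\kappa z^2+gh)^2=0 .
\]
In the variable $Z=z^2/\mu^2$ this is a real quartic that differs from $(Z^2-1)(cZ^2-1)$ by $O(\mu^{-2})$. The roots of the latter are real and simple. So the exponents are $\pm\ii\mu_-,\pm\mu_+,\pm\ii\nu_-,\pm\nu_+$, with real $\mu_\pm=\mu+O(1/\mu)$ and $\nu_\pm=\nu+O(1/\mu)$.

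Put $\beta=\kappa/(c-1)\ne0$. For the first four exponents the second equation of \eqref{ode} gives $q'=(\beta+O(\mu^{-2}))p$. For the other four the first equation gives $p'=(\beta+O(\mu^{-2}))q$. The general real solution is therefore
\begin{equation}\label{general}
\begin{gathered}
p=P+Q^\sharp,\qquad q=Q+P^\sharp,\\
P=P_1\cos\mu_-x+P_2\sin\mu_-x+P_3e^{-\mu_+x}+P_4e^{-\mu_+(1-x)},
\end{gathered}
\end{equation}
where $Q$ has the same form with $\nu_\pm$. The function $P^\sharp$ is a combination of the same four functions as $P$, and the coefficients of its derivative are $(\beta+O(\mu^{-2}))P_r$, $r=1,\dots,4$. The same relation holds between $Q^\sharp$ and $Q$.

After each row is divided by its leading scale, \eqref{bc} is a real linear system for the eight coefficients. Its matrix is continuous in $\mu$ and equals
\begin{equation}\label{matrix}
\begin{bmatrix}\mathsf M(\mu)&0\\0&\mathsf M(\nu)\end{bmatrix}+O(1/\mu),\qquad
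\mathsf M(\mu)=\begin{bmatrix}1&0&1&0\\0&1&-1&0\\-\cos\mu&-\sin\mu&0&1\\ \sin\mu&-\cos\mu&0&1\end{bmatrix}.
\end{equation}
Let $N$ be the Euclidean norm of the eight coefficients of a mode. Elimination gives
\begin{equation}\label{coef}
(P_1,P_2,P_3,P_4)=P_2\,(-1,1,1,\sin\mu)+O(N/\mu),\qquad P_2\cos\mu=O(N/\mu),
\end{equation}
and the same with $Q,\nu$ in place of $P,\mu$. Hence, in $L^2$,
\begin{equation}\label{shape}
(p,q)=\big(P_2(\sin\mu x-\cos\mu x),\,Q_2(\sin\nu x-\cos\nu x)\big)+O(N\mu^{-1/2}).
\end{equation}
For normalized modes it follows that $N\asymp1$ and $P_2^2+Q_2^2\to1$.

\emph{Parts (a) and (d).} Consider orthonormal modes whose values of $\mu$ tend to infinity and differ by $o(1)$. By \eqref{shape}, their vectors $(P_2,Q_2)$ are asymptotically orthonormal in $\mathbb R^2$. There cannot be three such vectors. This proves the second claim of (a), and also $\mu_j\gtrsim j$.

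Let $x_n=\pi(n-\frac12)$. If $\theta$ is an even integer, then $|\cos\theta x_n|=1$. If $\theta$ is not an integer, then $|\cos\theta x_n|+|\cos\theta x_{n+1}|\ge|\sin\pi\theta|>0$. So $|\cos\theta x_n|\gtrsim1$ for at least one of any two consecutive $n$. The determinant of \eqref{matrix} is $4\cos\mu\cos\nu+O(1/\mu)$. For such $n$, if large, it changes sign within $O(1/n)$ of $x_n$, which gives a mode there. Number these modes $j_1<j_2<\cdots$. Then $\mu_{j_n}\lesssim n$, whence $\mu_n\lesssim n$ and $j_n\lesssim n$.

For these modes \eqref{coef} shows that all $Q_r$ are $O(1/\mu)$. Thus the eight coefficients of $q'$ are bounded, and integration against $\chi$ gives \eqref{weak}.

\emph{Part (b).} Only large $j$ need to be considered. The bound on $q_j(1)$ follows from $N\lesssim1$. Let $R$ be the norm of the four trigonometric coefficients of $q'$. Since $\beta\ne0$ and $P_2^2+Q_2^2\to1$,
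\[
R\asymp1+\mu(|Q_1|+|Q_2|).
\]
On the support of $\zeta$ the real exponentials and their derivatives are exponentially small in $\mu$. The distances between the frequencies $\pm\mu_-,\pm\nu_-$ tend to infinity. Hence $\rho_j\asymp R$, and the rapid decay of $\hat\zeta$ gives the bound on $\hat\varphi_j$. By \eqref{coef} we also obtain
\begin{equation}\label{qsmall}
\|q_j\|_2\lesssim|Q_2|+1/\mu_j\lesssim\rho_j/\mu_j .
\end{equation}

\emph{Part (c).} If the claim fails, then $\rho_j|\mu_i-\mu_j|\to0$ along a sequence of distinct pairs. In particular $\mu_i-\mu_j\to0$ and $i,j\to\infty$. Write mode $j$ without an index and mode $i$ with a tilde. Test the equation of the first with $(0,\tilde q)$, test that of the second with $(0,q)$, and subtract. The result is
\begin{equation}\label{wronski}
(\mu^4-\tilde\mu^4)\int_0^1q\tilde q\,dx=\kappa W+O(\mu),\qquad W=\int_0^1(p''\tilde q'-\tilde p''q')\,dx .
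\end{equation}
By \eqref{qsmall}, the left side is $o(\mu^2)$.

Insert $p''=P''+\beta Q'+O(1/\mu)$ and $q'=Q'+\beta P+O(\mu^{-2})$ into $W$. The terms $\beta Q'\tilde Q'$ cancel, and $\int(P''\tilde P-\tilde P''P)$ is a boundary term of size $O(\mu)$. Thus
\[
W=\int_0^1(P''\tilde Q'-\tilde P''Q')\,dx+O(\mu).
\]
We have $P^{(r+4)}=\mu^4P^{(r)}+O(\mu^{r+2})$. By \eqref{coef}, the numbers $P(0)$, $P'(0)/\mu$, $P''(1)/\mu^2$ and $P'''(1)/\mu^3$ are $O(1/\mu)$, while
\[
P'(1)=2\mu P_2\sin\mu+O(1),\qquad P'''(0)=-2\mu^3P_2+O(\mu^2).
\]
The same holds for $\tilde Q$ with $\tilde\nu$. So \eqref{green} gives
\[
(\mu^4-\tilde\nu^4)\int_0^1P''\tilde Q'\,dx=4P_2\tilde Q_2\big(\mu^5\tilde\nu\sin\mu\sin\tilde\nu-\mu^3\tilde\nu^3\big)+O(\mu^5).
\]
Exchanging the two modes and subtracting, we find
\begin{equation}
W=\frac{4\theta\mu^2}{1-\theta^4}\,(P_2\tilde Q_2-\tilde P_2Q_2)(\sin\mu\sin\nu-\theta^2)+o(\mu^2).
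\end{equation}
The matrix with rows $(P_2,Q_2)$ and $(\tilde P_2,\tilde Q_2)$ is asymptotically orthogonal. So the modulus of its determinant and the lengths of its columns tend to one. By \eqref{coef}, the latter fact implies $\cos\mu\to0$ and $\cos\nu\to0$. Since $\theta\ne1$, it follows that $|W|\gtrsim\mu^2$. This contradicts \eqref{wronski}. \done

\section{Controller Design}
A limit that holds for every electrode is derived first. Then a condition on the modal coefficients
\begin{equation}
b_j=\ell_\chi(e_j)=\int_0^1\chi q_j'\,dx
\end{equation}
is shown to bound the resolvent, and an electrode that meets this condition is constructed.

\subsection{Limit on the decay rate}
In this subsection any finite number of electrodes $\chi_1,\dots,\chi_m$ is allowed, each with its own voltage. The right side of \eqref{model} is then $-\sum_ru_r\ell_{\chi_r}(\tilde w)$. Let the beam be released from rest in the shape $e_j$. Let $u^j=(u^j_1,\dots,u^j_m)$ be any real voltages applied to this motion, and let $\cE^j$ be its energy. The only requirement is
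\begin{equation}\label{cost}
\int_0^\infty|u^j|^2dt\le C_0^2\,\omega_j^2=2C_0^2\,\cE^j(0),
\end{equation}
with $C_0$ independent of $j$. Put $\cD_0(t)=\sup_j2\cE^j(t)/\omega_j^4$.

The law \eqref{law} satisfies \eqref{cost}, because $\dot\cE=-u^2/\gamma$. For that law $\cD_0\le\cD_\chi$, because $(e_j,0)\in D(\cA)$ and $\|\cA(e_j,0)\|=\omega_j^2$ for every $\chi$.

\thm{3} Assume (A1) and \eqref{cost}. Then
\begin{equation}\label{limit}
\int_1^\infty\frac{dt}{t^2\,\cD_0(t)^{1/4}}<\infty .
\end{equation}
Suppose in addition that, for some $0<s\le1/2$, each electrode satisfies
\begin{equation}\label{modulus}
\|\chi(\cdot+y)-\chi\|_{L^2(\mathbb R)}\lesssim|y|^s .
\end{equation}
Then $\cD_0(t)\gtrsim t^{-4/(1+2s)}$ for $t\ge1$.

\prf Here $b_j$ denotes the vector $(\ell_{\chi_r}(e_j))_{r\le m}$. An electrode is unchanged when it is multiplied by a smooth cutoff equal to one on $[0,1]$. Writing this as a convolution and using the Cauchy--Schwarz inequality gives
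\[
|\hat\chi(\mu)|^2\lesssim\int|\hat\chi(\xi)|^2(1+|\xi-\mu|)^{-4}d\xi .
\]
By Theorem 2(a) and (d), there is $c_0>0$ such that for $N\ge1$,
\begin{equation}\label{tail}
\sum_{n>N}|b_{j_n}|^2\lesssim\frac1N+\sum_r\int_{|\xi|>c_0N}|\hat\chi_r|^2d\xi<\infty .
\end{equation}

Let $w_j=\langle w,e_j\rangle$ for the motion released from $e_j$. The amplitude $z=\dot w_j+\ii\omega_jw_j$ satisfies $\dot z=\ii\omega_jz-b_j\cdot u^j$. Hence
\[
\sqrt{2\cE^j(t)}\ge|z(t)|\ge\omega_j\big(1-C_0|b_j|\sqrt t\big).
\]
Put $t_n=(2C_0|b_{j_n}|)^{-2}\in(0,\infty]$. For $t\le t_n$ it follows that $\cD_0(t)\ge1/(4\omega_{j_n}^2)\gtrsim n^{-4}$.

Let $Z(t)$ be the number of $n$ with $t_n<t$. Some $n\le Z(t)+1$ has $t_n\ge t$, so $\cD_0(t)^{-1/4}\lesssim Z(t)+1$. Moreover $\int_0^\infty Z(t)t^{-2}dt=\sum_n1/t_n$, which is finite by \eqref{tail}. This proves \eqref{limit}.

Under \eqref{modulus}, Plancherel's theorem and an average over $|y|\le2/(c_0N)$ show that \eqref{tail} is $O(N^{-2s})$. Then
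\[
Z(t)\le N+t\sum_{n>N}1/t_n\lesssim N+tN^{-2s},
\]
and the choice $N=t^{1/(1+2s)}$ gives the second claim. \done

\subsection{Resolvent estimate}
From now on there is one electrode, with the law \eqref{law}. A continuous function $\ep:[1,\infty)\to(0,\infty)$ is called a \emph{gauge} if, for some $0<\tau\le1/2$,
\begin{equation}\label{gauge}
k^{1/2}\ep(k)\ \text{is nonincreasing},\qquad k^{1-\tau}\ep(k)\ \text{is nondecreasing},\qquad\sum_{j\ge1}\ep_j^2<\infty,
\end{equation}
where $\ep_j=\ep(j)$. The design goal is
\begin{equation}\label{goal}
\rho_j\ep_j\lesssim|b_j|\lesssim j\ep_j\qquad(j\ge1).
\end{equation}

\thm{4} Assume (A1), (A2), and \eqref{goal} for some gauge. Then, for every $\gamma>0$, the operator $\cA$ has no spectrum on the imaginary axis, and
\begin{equation}
\|(\ii\omega-\cA)^{-1}\|\lesssim\ep\big(\sqrt{|\omega|}\big)^{-2}\qquad(|\omega|\ge1).
\end{equation}

\prf Use the unitary coordinates $z_{\pm j}=(\dot w_j\pm\ii\omega_jw_j)/\sqrt2$, and put $\omega_{-j}=-\omega_j$ and $b_{-j}=b_j$. The equation $(\ii\omega-\cA)X=X_0$ becomes
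\begin{equation}\label{res}
\ii(\omega-\omega_j)z_j+b_jy=z_j^0,\qquad y=\frac{\gamma}{\sqrt2}\,\ell_\chi(\dot w)=\frac\gamma2\sum_{j\ne0}b_jz_j .
\end{equation}
Dissipativity gives $|y|^2\lesssim\|X_0\|\|X\|$.

If $X_0=0$, then $y=0$, and by (A2) at most one $z_j$ is nonzero. Since $b_j\ne0$, that coordinate vanishes too. As $\cA^{-1}$ is compact, there is no imaginary spectrum. By continuity and conjugation it remains to treat $\omega=k^2$ with $k$ large.

By (A2) and Theorem 2(a), there is $r_0>0$ with $\mu_{j+2}-\mu_j>2r_0$ for all $j$. Call $j$ \emph{near} if $j>0$ and $|\mu_j-k|\le r_0$, and \emph{far} otherwise. At most two indices are near. Far indices satisfy $|\omega-\omega_j|\gtrsim|j|(1+|\mu_{|j|}-k|)$. Separating the range $k/2\le\mu_j\le2k$ from the rest, we get
\begin{equation}\label{far}
\sum_{\rm far}\frac{b_j^2}{|\omega-\omega_j|}\lesssim\sum_{j\ge1}\frac{j\ep_j^2}{1+|\mu_j-k|}\lesssim\sum_{j\ge1}\ep_j^2+k\ep(k)^2\log k\lesssim1 .
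\end{equation}
The last step holds because $k\ep(k)^2/j\le\ep_j^2$ for $j\le k$. Put $Y=\|X_0\|+|y|$. From \eqref{res}, \eqref{far} and the Cauchy--Schwarz inequality,
\begin{equation}\label{near}
\sum_{\rm far}|z_j|^2\lesssim Y^2,\qquad\sum_{\rm far}|b_jz_j|\lesssim Y,\qquad\text{and hence}\qquad\Big|\sum_{\rm near}b_jz_j\Big|\lesssim Y .
\end{equation}

We claim that $|b_jz_j|\lesssim\rho_jY$ for each near $j$. If there is only one such index, this follows from \eqref{near}. If there are two, name them so that $|\omega-\omega_i|\ge|\omega-\omega_j|$. Theorem 2(c), applied in both orders, gives
\[
|\omega-\omega_i|\ge\tfrac12|\omega_i-\omega_j|\gtrsim k/\min(\rho_i,\rho_j).
\]
Also $b_i^2\lesssim k^2\ep(k)^2\lesssim k$. So \eqref{res} yields $|b_iz_i|\lesssim\min(\rho_i,\rho_j)Y$, and \eqref{near} yields the same bound for $|b_jz_j|$. The claim follows.

By the lower bound in \eqref{goal}, $|z_j|\lesssim Y/\ep(k)$ for near $j$. Altogether
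\[
\|X\|\lesssim\ep(k)^{-1}\big(\|X_0\|+\|X_0\|^{1/2}\|X\|^{1/2}\big),
\]
which implies $\|X\|\lesssim\ep(k)^{-2}\|X_0\|$. \done

\subsection{Electrode shape}
The construction uses the Koml\'os bound, proved by Guo, Fang and Lu \cite{guo}. In the form of \cite[Thm.~1.2]{karingula}, it states that finitely many vectors $V_j\in\mathbb R^m$ of Euclidean norm at most one admit signs $\sigma_j=\pm1$ with
\begin{equation}\label{komlos}
\Big\|\sum_j\sigma_jV_j\Big\|_\infty\le36 .
\end{equation}
The same holds for finitely many vectors in $\ell^2$, because one choice of signs works for infinitely many truncations.

\thm{5} Assume (A1). For every gauge and every $0<\delta<1$ there is a continuous electrode with $1-\delta\le\chi\le1$ that satisfies \eqref{goal}. If $\ep(k)=k^{-1/2-s}$ with $0<s<1/2$, it can be chosen in the H\"older class $C^s[0,1]$.

\prf \emph{Step 1: estimates for $\varphi_j$.} Put $\Delta_{ij}=1+\operatorname{dist}(\Sigma_i,\Sigma_j)$. Theorem 2(b), Fourier inversion and Plancherel's theorem give
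\begin{equation}\label{gram}
\|\varphi_j^{(r)}\|_\infty\lesssim j^r\quad(r=0,1,2),\qquad|\langle\varphi_i,\varphi_j\rangle|\lesssim\Delta_{ij}^{-4}.
\end{equation}
They also give $|\langle f,\varphi_i\rangle|^2\lesssim\int|\hat f|^2\Delta_i^{-4}d\xi$. By Theorem 2(a), $\sum_i\Delta_i(\xi)^{-2}\lesssim1$ and $i\lesssim(1+|\xi|)\Delta_i(\xi)$. Hence, for $f\in H^1(\mathbb R)$ and $n\ge0$,
\begin{equation}\label{bessel}
\sum_i(1+4^{-n}i^2)|\langle f,\varphi_i\rangle|^2\lesssim\|f\|_2^2+4^{-n}\|f'\|_2^2 .
\end{equation}

\emph{Step 2: one octave.} Put $a_n=2^{n/2}\ep(2^n)$ and $m_{in}=\max(i/2^n,2^n/i)^\tau$. By \eqref{gauge},
\begin{equation}\label{weights}
\sum_na_n^2<\infty,\qquad m_{in}\,\ep(2^n)/\ep_i\le\max(1,i/2^n),\qquad\sum_n1/m_{in}\lesssim1 .
\end{equation}
Let $J_n$ be a set of integers in $[2^n,2^{n+1})$. Let $\eta>0$, and let $U$ be a real Lipschitz function on $[0,1]$ with $\|U\|_2+2^{-n}\|U'\|_2\le\eta$. We show that there are signs for which $\psi=\sum_{j\in J_n}\sigma_j\ep_j\varphi_j$ satisfies
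\begin{equation}\label{octave}
\|\psi\|_\infty+2^{-n}\|\psi'\|_\infty\le C_1a_n,\qquad|\langle U\psi,\varphi_i\rangle|\le C_1\eta\,\ep_i/m_{in}\quad(i\ge1),
\end{equation}
with $C_1$ independent of $n$, $J_n$, $U$ and $\eta$.

For $f\in C^1[0,1]$, let $T_nf$ be the sequence that lists the values $f(x)$ for $x\in2^{-n}\mathbb Z\cap[0,1]$, and the numbers
\[
2^{(m-n)/4}\big(f(x+2^{-m})-f(x)\big),\qquad m>n,\quad x\in2^{-m}\mathbb Z\cap[0,1).
\]
Binary expansion of $x$ gives $\|f\|_\infty\lesssim\|T_nf\|_{\ell^\infty}$. Direct summation gives $\|T_nf\|_{\ell^2}\lesssim2^{n/2}(\|f\|_\infty+2^{-n}\|f'\|_\infty)$. For $j\in J_n$ define
\[
V_j=\Big(\frac{\ep_j}{a_n}T_n\varphi_j,\ \ \frac{\ep_j}{2^na_n}T_n\varphi_j',\ \ \Big(\frac{m_{in}\ep_j}{\eta\,\ep_i}\langle U\varphi_j,\varphi_i\rangle\Big)_{i\ge1}\Big).
\]
The first two parts have bounded $\ell^2$ norm by \eqref{gram}. So does the third, by \eqref{weights} and by \eqref{bessel} with $f=U\varphi_j$. Now \eqref{komlos} gives \eqref{octave}.

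\emph{Step 3: all octaves.} We show that for every set $J$ of positive integers there are signs $\sigma_j$ and a continuous function $f_J$, bounded independently of $J$, such that
\begin{equation}\label{all}
\Big|\langle f_J,\varphi_i\rangle-\sum_{j\in J}\sigma_j\ep_j\langle\varphi_j,\varphi_i\rangle\Big|\le\frac{\ep_i}8\qquad(i\ge1).
\end{equation}
The octaves cannot simply be added, since $\sum a_n$ may diverge. Each one is therefore attenuated where the running sum is large, a device of the kind used in \cite{bb}.

Split the integers $n\ge0$ into consecutive finite groups $S$ such that $\sum_Sa_S<\infty$, where $a_S=(\sum_{n\in S}a_n^2)^{1/2}$. Take $\Gamma\ge2C_1$ and $\eta=3C_1/\Gamma$. In each group start from $\Phi_n=0$ at the first index, and put
\begin{equation}
U_n=\frac{|\Phi_n|}{\Gamma a_S},\qquad\Phi_{n+1}=\Phi_n+(1-U_n)\psi_n .
\end{equation}
Here $\psi_n$ is given by Step 2 for $U_n$ and $J_n=J\cap[2^n,2^{n+1})$. All its signs are reversed, if necessary, so that $\langle\Phi_n,(1-U_n)\psi_n\rangle\le0$. The following bounds hold by induction:
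\[
\|\Phi_n\|_\infty\le\Gamma a_S,\qquad\|\Phi_n\|_2^2\le C_1^2\sum_{m\in S,\,m<n}a_m^2,\qquad\|\Phi_n'\|_\infty\le2^{n+1}C_1a_S .
\]
Indeed, they imply $\|U_n\|_2+2^{-n}\|U_n'\|_2\le\eta$, so Step 2 applies and gives $|\psi_n|\le\Gamma a_S/2$. The first bound is preserved because $|\Phi_{n+1}|\le|\Phi_n|+\frac12(\Gamma a_S-|\Phi_n|)$. The second is preserved by the choice of the overall sign. The third is preserved because $|\Phi_{n+1}'|\le\frac32|\Phi_n'|+|\psi_n'|$ almost everywhere.

Let $f_J$ be the sum, over all groups, of the last function $\Phi$ of the group. The series converges uniformly, and $\|f_J\|_\infty\le\Gamma\sum_Sa_S$. The left side of \eqref{all} is at most
\[
\sum_n|\langle U_n\psi_n,\varphi_i\rangle|\le C_1\eta\,\ep_i\sum_n1/m_{in}.
\]
So \eqref{all} holds when $\Gamma$ is large enough.

If $\ep(k)=k^{-1/2-s}$, then $a_n=2^{-sn}$ and each group can be a single index. Then $f_J=\sum_n\psi_n$, and \eqref{octave} gives
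\[
|f_J(x)-f_J(y)|\lesssim\sum_n2^{-sn}\min(1,2^n|x-y|)\lesssim|x-y|^s .
\]

\emph{Step 4: lower bounds.} We have $\ep_j/\ep_i\le\max(1,i/j)\lesssim\Delta_{ij}$. For each $i$, only boundedly many $j$ have $\Delta_{ij}$ in a given unit interval. So \eqref{gram} gives
\begin{equation}\label{rows}
\sum_{j:\,\Delta_{ij}\ge R}\ep_j|\langle\varphi_j,\varphi_i\rangle|\lesssim R^{-2}\ep_i\qquad(R\ge1).
\end{equation}
By the case $R=1$ and Step 3, there is $C_2$ with $\|f_J\|_\infty\le C_2$ and $|\langle f_J,\varphi_i\rangle|\le C_2\ep_i$ for all $i$ and $J$.

Fix $R$ so that the left side of \eqref{rows} is at most $\ep_i/8$. The graph that joins $i\ne j$ when $\Delta_{ij}<R$ has bounded degree. Hence the indices split into finitely many classes $I_1,\dots,I_N$, none of which contains an edge. If $J$ is contained in a class $I$, then \eqref{all} gives
\begin{equation}\label{class}
|\langle f_J,\varphi_i\rangle|\ge\tfrac34\ep_i\quad(i\in J),\qquad|\langle f_J,\varphi_i\rangle|\le\tfrac14\ep_i\quad(i\in I\setminus J).
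\end{equation}

Start from $\chi=1-\delta/2$ and treat the classes in turn. Let $y_i=\ell_\chi(e_i)/\rho_i$ for the current $\chi$, and suppose that $|y_i|\ge c_0\ep_i$ on the classes already treated, with $c_0>0$. For the next class $I$, choose
\[
\lambda=\frac1{2C_2}\min\Big(c_0,\frac\delta N\Big),\qquad J=\{i\in I:|y_i|\le\lambda\ep_i/2\},
\]
and add $\lambda\zeta f_J$ to $\chi$. This adds $\lambda\langle f_J,\varphi_i\rangle$ to $y_i$. By \eqref{class}, the new values satisfy $|y_i|\ge\lambda\ep_i/4$ on $I$. On the earlier classes they satisfy $|y_i|\ge c_0\ep_i/2$.

After $N$ steps the lower bound in \eqref{goal} holds, and $\chi$ has changed by at most $\delta/2$. Finally $|b_j|\lesssim|q_j(1)|+\rho_j\ep_j\lesssim j\ep_j$, by Theorem 2(b) and \eqref{gauge}. \done

\subsection{Closed-loop decay}
The passage from frequency to time is made by a theorem of Rozendaal, Seifert and Stahn \cite[Thm.~3.2]{rss}, in the following special case. Let $\cA$ generate a bounded semigroup on a Hilbert space, with $\|(\ii\omega-\cA)^{-1}\|\le M(|\omega|)$ for all real $\omega$. Let $M$ be continuous and nondecreasing, with $M(r\omega)\ge r^{1/2}M(\omega)$ for $r,\omega\ge1$. Then $\|e^{t\cA}\cA^{-1}\|=O(1/M^{-1}(t))$ as $t\to\infty$.

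\thm{6} Assume (A1) and (A2), and consider the closed loop \eqref{model}--\eqref{law} for $t\ge1$.

(a) Let $\Lambda:[1,\infty)\to[1,\infty)$ be nondecreasing. There is an electrode with
\begin{equation}\label{rate}
\cD_\chi(t)\lesssim\Big(\frac{\Lambda(t)}t\Big)^4
\end{equation}
if and only if
\begin{equation}\label{test}
\int_1^\infty\frac{dt}{t\Lambda(t)}<\infty .
\end{equation}
In that case, for every $0<\delta<1$, one continuous electrode with $1-\delta\le\chi\le1$ satisfies \eqref{rate} for every gain $\gamma>0$. The constant depends on the electrode and the gain.

(b) Let $0<s<1/2$. Every electrode in $C^s[0,1]$ has $\cD_\chi(t)\gtrsim t^{-4/(1+2s)}$, and some electrode in $C^s[0,1]$ has $\cD_\chi(t)\asymp t^{-4/(1+2s)}$.

(c) Every electrode of bounded variation, including $\chi=1$, has $\cD_\chi(t)\gtrsim t^{-2}$.

\prf The necessity of \eqref{test} follows from \eqref{limit} and $\cD_0\le\cD_\chi$. Electrodes in $C^s$ satisfy \eqref{modulus}, and those of bounded variation satisfy it with $s=1/2$. So the lower bounds in (b) and (c) also follow from Theorem 3.

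Given a gauge, take the electrode of Theorem 5. By Theorem 4, the quoted result applies with
\[
M(\omega)=C_3\,\ep\big(\max(1,\sqrt\omega)\big)^{-2}
\]
for some $C_3\ge1$. Thus $\cD_\chi(t)\lesssim M^{-1}(t)^{-2}$ for large $t$. The gauge $\ep(k)=k^{-1/2-s}$ completes the proof of (b).

For (a), assume \eqref{test}, extend $\Lambda$ to $(0,1)$ by the value $\Lambda(1)$, and put
\[
\ep(k)^2=\frac1k\int_0^1\frac{dr}{2\sqrt r\,\Lambda(rk)}=k^{-3/2}\int_0^k\frac{dy}{2\sqrt y\,\Lambda(y)} .
\]
The two expressions give the two monotonicity conditions in \eqref{gauge}, with $\tau=1/4$. Also
\[
\int_1^\infty\ep(k)^2dk=\int_0^1\frac{dr}{2\sqrt r}\int_r^\infty\frac{dy}{y\Lambda(y)}<\infty .
\]
So $\ep$ is a gauge, and $\ep(k)^{-2}\le k\Lambda(k)$. Let $k=t/(C_3\Lambda(t))\le t$. If $k\ge1$, then $M(k^2)\le C_3k\Lambda(k)\le t$, and therefore $\cD_\chi(t)\lesssim k^{-4}$. If $k<1$, the same bound holds because $\cD_\chi$ is bounded. This is \eqref{rate}. \done

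Taking $\Lambda(t)=(1+\log t)^{r/4}$ shows that $t^{-4}\log^rt$ is attainable exactly when $r>4$. The edge of a continuous electrode that attains such a rate is a fractal: the graph of $\chi$ has upper box dimension two. Indeed, if the dimension were less than $2-2s$ for some $s>0$, counting boxes would give $\|\chi(\cdot+y)-\chi\|_{L^1}\lesssim|y|^{2s}$. This implies \eqref{modulus}, and Theorem 3 would exclude the rate.

\section{Example}
The beam of \cite{source} has a silicon dioxide layer and a PZT layer with equal cross-sections. Their densities are $\rho^b=2200$ and $\rho^p=7700$ kg/m$^3$. The elastic data given there correspond to the shear moduli $\mu^b=31.2$ and $\mu^p=27.1$ GPa. Suppose that the three material length scales have one common positive value in both layers. The formulas for $A,\dots,G$ then give $E/F=15/32$ and
\begin{equation}
\theta^4=\frac{47}{168}\cdot\frac{\mu^b+\mu^p}{\rho^b+\rho^p}\cdot\frac{\rho^bI^b+\rho^pI^p}{\mu^bI^b+\mu^pI^p},
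\end{equation}
where $I^b$ and $I^p$ are the second moments of area. The last factor lies between $\rho^b/\mu^b$ and $\rho^p/\mu^p$, so $0.11<\theta^4<0.47$. Hence (A1) holds. By Theorems 1 and 6, the rates in Table~\ref{tab} apply to this beam for all but countably many lengths.

\begin{table}[h]
\centering
\caption{Energy decay of smooth motions under (A1) and (A2).}
\label{tab}
\begin{tabular}{ll}
\hline\hline
Electrode width & Decay rate\\ \hline\hline
Bounded variation (full layer, patches, tapers) & never faster than $t^{-2}$\\
H\"older of order $0<s<1/2$ & best rate $t^{-4/(1+2s)}$\\
Continuous, or only measurable & $t^{-4}\log^rt$ attainable exactly for $r>4$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
In this paper the decay rates that electrode shaping can give to a strain gradient Timoshenko micro-cantilever were studied under the generic assumptions (A1) and (A2). For nondecreasing $\Lambda\ge1$, the rate $(\Lambda(t)/t)^4$ was shown to be attainable exactly when the integral \eqref{test} converges. One voltage and a static law suffice, and further electrodes or other laws satisfying \eqref{cost} do not enlarge this range. An arbitrarily small change in the width of the full electrode raises the decay exponent from at most two to four, up to a logarithmic factor.

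These results concern the one-dimensional model without internal damping. The electrode is tuned to the modes of the given beam and has detail on every scale, and its tolerance to manufacturing error was not studied. The beams excluded by (A1) were not treated.

\end{document}
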